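# A Short Proof of the Fritz John Conditions for Weak Quasi Efficiency of Multiobjective Fractional Problems via Convexificators

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Fritz John theorem of Luu and Linh for local weak quasi-efficient solutions of multiobjective fractional problems with equality, inequality and set constraints in a Banach space. As in their theorem, the data are continuous, their convexificators are bounded and upper semicontinuous at the solution, and the solution is a regular point in the sense of Ioffe. The multipliers are obtained as a limit of gradients of one explicit smooth function. No scalarization theorem, nonsmooth chain rule, variational principle or earlier multiplier rule is used, and the Clarke regularity assumption of the original theorem is not needed. Kuhn-Tucker conditions follow under a constraint qualification of Mangasarian-Fromovitz type.

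*Keywords:* Multiobjective fractional problem, weak quasi-efficient solution, convexificator, Fritz John and Kuhn-Tucker conditions, smoothed penalty.

*2010 Mathematics Subject Classification:* 90C46, 90C29, 49J52.

## 1. Introduction

Multiplier rules for nonsmooth problems have been stated in terms of many generalized derivatives. Clarke [3] proved such a rule for Lipschitz problems in Banach spaces. Ioffe [7] showed that, at a regular point, equality constraints can be replaced by an exact penalty. Jeyakumar and Luc [8] developed the calculus of convexificators, and Luu [9] used it to obtain efficiency conditions for constrained vector problems.

Luu and Linh [10] studied weak quasi-efficient solutions of multiobjective fractional problems. Their main result ([10], Theorem 3.1) is a Fritz John condition via convexificators. Its proof first scalarizes the problem by a theorem of Gong [6]. It then applies the multiplier rule of [9], Theorem 6.4, and expands the resulting inclusion by the chain rule of [8]. Another possible route goes through Clarke's multiplier rule (see Remark 3.2), which rests on Ekeland's variational principle and the calculus of generalized gradients.

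More elementary arguments are known for smooth constraints. McShane [11] obtained the multipliers in finite dimensions from the minimizers of penalty functions; see also Brinkhuis and Protasov [2]. Mohammadi and Mordukhovich [12] derived a multiplier rule in normed spaces without variational principles, for smooth metrically subregular constraint systems and Dini-Hadamard regular Lipschitz objectives.

Here we prove the theorem of Luu and Linh directly from the definitions. Apart from elementary calculus, we use only the separation and bipolar theorems and the fact that the Clarke tangent cone is a closed convex cone. Their assumption that the absolute values of the equality constraints are Clarke regular plays no role, so we omit it.

Several ingredients are classical. Denominators are cleared as in Dinkelbach [5], and the exact penalty is Ioffe's [7]. The exponential smoothing of a maximum is standard (see Bertsekas [1]), and reading multipliers off the gradient of a penalty follows McShane [11]. The step that we have not seen elsewhere is to take the lower limit of a *rescaled* smooth penalty jointly in the point and the scale. A sequence attaining this lower limit can be inserted directly into the definition of the Clarke tangent cone, so no minimizer has to be produced.

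Section 2 contains the definitions and a mean value estimate. The Fritz John theorem is proved in Section 3. Section 4 deduces the Kuhn-Tucker theorem of [10] and gives an example. The sufficiency and duality results of [10] are not considered.

## 2. Preliminaries

Let $X$ be a real Banach space and $\mathbb B$ the closed unit ball of its dual $X^*$. We write cl for the weak\* closure, conv for the convex hull, and $|\cdot|$ for the Euclidean norm. The support function of a nonempty set $A\subset X^*$ is
$$\sigma(A,v):=\sup_{\xi\in A}\langle \xi,v\rangle\qquad(v\in X).$$
It is additive in $A$ and is unchanged when $A$ is replaced by $\operatorname{conv}A$. Also, $\sigma(sA,v)=\sigma(A,sv)$ for $s\in\mathbb R$.

We study the problem
$$\text{(MFP)}\qquad\begin{cases}\min\ (\phi_1(x),\dots,\phi_p(x)),\quad \phi_i:=f_i/g_i,\quad\text{subject to}\\ h_j(x)\le 0\ \ (j=1,\dots,m),\quad \ell_k(x)=0\ \ (k=1,\dots,r),\quad x\in D.\end{cases}$$
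Here $D\subset X$ is closed, all functions are real-valued and continuous on $X$, and $g_i>0$. Let $M$ be the feasible set and $\ell:=(\ell_1,\dots,\ell_r)$. Fix $\bar x\in M$ and put
$$I(\bar x):=\{j: h_j(\bar x)=0\},\qquad Q:=\{x\in D:\ell(x)=0\}.$$

Given $\alpha=(\alpha_1,\dots,\alpha_p)$ with all $\alpha_i>0$, we call $\bar x$ a *local weak quasi-efficient solution with respect to $\alpha$* if, in some neighborhood of $\bar x$, no $x\in M$ satisfies
$$\phi_i(x)<\phi_i(\bar x)-\alpha_i\|x-\bar x\|\qquad(i=1,\dots,p).$$
We call $\bar x$ a *regular point in the sense of Ioffe* for $\ell$ relative to $D$ if there is $K>0$ such that
$$d(x,Q)\le K|\ell(x)|\qquad\text{for all }x\in D\text{ near }\bar x.\tag{1}$$

A vector $v$ belongs to the *Clarke tangent cone* $T(D;\bar x)$ if, whenever $x_n\to\bar x$ in $D$ and $t_n\downarrow0$, there are $v_n\to v$ with $x_n+t_nv_n\in D$. This set is a closed convex cone ([4], Section 2.4). Its polar cone in $X^*$ is the *Clarke normal cone* $N(D;\bar x)$.

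Let $u^-(x;v)$ and $u^+(x;v)$ be the lower and upper limits of $(u(x+tv)-u(x))/t$ as $t\downarrow0$. A weak\* closed set $\partial^*u(x)\subset X^*$ is a *convexificator* [8] of $u:X\to\mathbb R$ at $x$ if
$$u^-(x;v)\le\sigma(\partial^*u(x),v)\quad\text{and}\quad u^+(x;v)\ge-\sigma(\partial^*u(x),-v)\qquad(v\in X).$$
Taking $v=0$ shows that a convexificator is nonempty. The data in [10] satisfy the following assumption.

**(H)** The function $u$ is continuous and has a convexificator $\partial^*u(x)$ at each $x$ near $\bar x$. The set $\partial^*u(\bar x)$ is bounded, and $\partial^*u$ is upper semicontinuous at $\bar x$: for each $\varepsilon>0$, we have $\partial^*u(x)\subset\partial^*u(\bar x)+\varepsilon\mathbb B$ for all $x$ near $\bar x$.

We use upper semicontinuity only through two immediate consequences of (H). The sets $\partial^*u(x)$ are uniformly bounded near $\bar x$, and
$$\limsup_{x\to\bar x}\sigma(\partial^*u(x),v)\le\sigma(\partial^*u(\bar x),v)\qquad(v\in X).\tag{2}$$

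**Remark 2.1.** Both consequences, and hence all results below, remain true if upper semicontinuity is taken with respect to the weak\* topology of $X^*$. Indeed, weak\* open half-spaces give (2). By (2) for $\pm v$ and the uniform boundedness principle, every sequence $\xi_n\in\partial^*u(x_n)$ with $x_n\to\bar x$ is then bounded.

We say that a nonempty bounded set $A\subset X^*$ *controls* $u$ if $u$ is Lipschitz near $\bar x$ and
$$\limsup_{n\to\infty}\frac{u(x_n+t_nv_n)-u(x_n)}{t_n}\le\sigma(A,v)\quad\text{whenever }x_n\to\bar x,\ t_n\downarrow0,\ v_n\to v.\tag{3}$$
This relation is clearly preserved under sums and nonnegative multiples. Part (a) of the next proposition is a form of the mean value estimates of [8]; we include its proof.

**Proposition 2.2.** *Let $u$ satisfy* (H).

(a) *For every $s\in\mathbb R$, the set $s\operatorname{conv}\partial^*u(\bar x)$ controls $su$.*

(b) *If $u>0$, then $u(\bar x)\mathbb B$ controls the function $\psi(x):=u(x)\|x-\bar x\|$.*

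*Proof.* (a) Take $x,y$ in a ball around $\bar x$ on which the convexificators are uniformly bounded, and let $\gamma>\sup_{z\in[x,y]}\sigma(\partial^*u(z),y-x)$. By continuity there is a largest $t\in[0,1]$ with
$$u(x+t(y-x))\le u(x)+\gamma t.$$
If $t<1$, the inequality $u^-(x+t(y-x);y-x)<\gamma$ yields a larger one. Hence $t=1$ and $u(y)-u(x)\le\gamma$. Letting $\gamma$ decrease to the supremum, and interchanging $x$ and $y$ when $s<0$, we obtain
$$su(y)-su(x)\le\sup_{z\in[x,y]}\sigma\big(\partial^*u(z),s(y-x)\big).\tag{4}$$
Thus $su$ is Lipschitz on the ball, and it suffices to check (3) with $v_n=v$. That case follows from (4) with $x=x_n$, $y=x_n+t_nv$, and from (2) in the direction $sv$.

(b) If $\Lambda$ is a Lipschitz constant of $u$ near $\bar x$, then for $x,y$ near $\bar x$,
$$|\psi(y)-\psi(x)|\le\big(u(y)+\Lambda\|x-\bar x\|\big)\|y-x\|.$$
The first factor tends to $u(\bar x)$ as $x,y\to\bar x$, and $\sigma(\mathbb B,v)=\|v\|$. □

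## 3. Fritz John necessary efficiency conditions

The following is Theorem 3.1 of [10], without the assumption that the functions $|\ell_k|$ are regular in the sense of Clarke. For brevity, put
$$A_i:=\operatorname{conv}\partial^*f_i(\bar x)-\phi_i(\bar x)\operatorname{conv}\partial^*g_i(\bar x)+\alpha_ig_i(\bar x)\mathbb B\qquad(i=1,\dots,p).$$

**Theorem 3.1.** *Let $\bar x\in M$ be a local weak quasi-efficient solution of* (MFP) *with respect to $\alpha$, and a regular point in the sense of Ioffe for $\ell$ relative to $D$. Let all $f_i,g_i,h_j,\ell_k$ satisfy* (H). *Then there are $\theta\in\mathbb R^p_+\setminus\{0\}$, $(\mu_0,\dots,\mu_m)\in\mathbb R^{m+1}_+$ and $\nu\in\mathbb R^r$ such that*
$$0\in\operatorname{cl}\Big(\mu_0\sum_{i=1}^p\theta_iA_i+\sum_{j=1}^m\mu_j\operatorname{conv}\partial^*h_j(\bar x)+\sum_{k=1}^r\nu_k\operatorname{conv}\partial^*\ell_k(\bar x)+N(D;\bar x)\Big),\tag{5}$$
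$$\mu_0+\sum_{j=1}^m\mu_j=1,\qquad\mu_jh_j(\bar x)=0\quad(j=1,\dots,m).\tag{6}$$

*Proof.* Number the constraints so that $I(\bar x)=\{1,\dots,q\}$, where $q\ge0$. For $i\le p$ and $j\le q$, set
$$u_i(x):=f_i(x)-\phi_i(\bar x)g_i(x)+\alpha_ig_i(x)\|x-\bar x\|,$$
$$u_{p+j}:=h_j,\qquad A_{p+j}:=\operatorname{conv}\partial^*h_j(\bar x).$$
By Proposition 2.2, $A_i$ controls $u_i$ for every $i\le p+q$, and the map $G:=(u_1,\dots,u_{p+q},\ell)$ has a Lipschitz constant $\Lambda>0$ near $\bar x$. Note that $G(\bar x)=0$.

*Step 1: an exact penalty.* Let $F:=\max_iu_i$. Then $F(y)\ge0$ for all $y\in Q$ near $\bar x$. Indeed, if $F(y)<0$, then $y$ is feasible, because the inactive constraints hold by continuity. Dividing $u_i(y)<0$ by $g_i(y)$ for $i\le p$ then contradicts weak quasi efficiency.

Now let $x\in D$ be near $\bar x$. Since $\bar x\in Q$, the distance $d(x,Q)$ can be computed over those $y\in Q$ with $\|y-x\|\le\|\bar x-x\|$. These points are also near $\bar x$, so $F(x)\ge F(y)-\Lambda\|x-y\|\ge-\Lambda\|x-y\|$. By (1), with $c:=K\Lambda$,
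$$F(x)+c|\ell(x)|\ge0\qquad\text{for all }x\in D\text{ near }\bar x.\tag{7}$$

*Step 2: the multipliers.* On $\mathbb R^{p+q}\times\mathbb R^r$ define
$$\Phi(a,b):=\log\sum_{i=1}^{p+q}e^{a_i}+c\sqrt{1+|b|^2}\ \ge\ \max_ia_i+c|b|.$$
The vector $\pi:=\nabla_a\Phi$ has positive entries with sum $1$, and $|\nabla_b\Phi|\le c$. The Hessian of $\Phi$ is block diagonal, with blocks
$$\operatorname{diag}(\pi)-\pi\pi^{\mathsf T}\preceq\mathrm{Id},\qquad\frac{c}{\sqrt{1+|b|^2}}\Big(\mathrm{Id}-\frac{bb^{\mathsf T}}{1+|b|^2}\Big)\preceq c\,\mathrm{Id}.$$
Taylor's formula therefore gives, for all $z,w\in\mathbb R^{p+q+r}$,
$$\Phi(z+w)-\Phi(z)\le\nabla\Phi(z)\cdot w+(1+c)|w|^2.\tag{8}$$

Consider the lower limit
$$\kappa:=\lim_{\delta\downarrow0}\ \inf\big\{\Phi(G(x)/t):\ x\in D,\ \|x-\bar x\|<\delta,\ 0<t<\delta\big\}.$$
It is finite: (7) gives $\kappa\ge0$, and the choice $x=\bar x$ gives $\kappa\le\Phi(0)$. Choose $x_n\to\bar x$ in $D$ and $t_n\downarrow0$ such that $z_n:=G(x_n)/t_n$ satisfies $\Phi(z_n)\to\kappa$. Since $\nabla\Phi$ is bounded, we may pass to a subsequence along which
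$$\nabla\Phi(z_n)\to(\lambda,\nu),\qquad\text{where }\lambda\in\mathbb R^{p+q}_+,\quad\sum_i\lambda_i=1,\quad\nu\in\mathbb R^r.$$
By Proposition 2.2, the function $x\mapsto(\lambda,\nu)\cdot G(x)$ is controlled by the bounded convex set
$$E:=\sum_{i=1}^{p+q}\lambda_iA_i+\sum_{k=1}^r\nu_k\operatorname{conv}\partial^*\ell_k(\bar x).$$

*Step 3: tangent directions.* Let $v\in T(D;\bar x)$. Take $v_n\to v$ with $y_n:=x_n+t_nv_n\in D$, and put $w_n:=(G(y_n)-G(x_n))/t_n$. Then $|w_n|\le\Lambda\|v_n\|$ for large $n$. Since $y_n\to\bar x$ in $D$ and $z_n+w_n=G(y_n)/t_n$, the definition of $\kappa$ gives
$$\liminf_{n\to\infty}\big(\Phi(z_n+w_n)-\Phi(z_n)\big)\ge0.$$
Using (8), the boundedness of $(w_n)$, and then (3), we get
$$0\le\limsup_{n\to\infty}\,(\lambda,\nu)\cdot w_n+(1+c)\Lambda^2\|v\|^2\le\sigma(E,v)+(1+c)\Lambda^2\|v\|^2.$$
The set $E$ does not depend on $v$. Replacing $v$ by $\varepsilon v$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ therefore yields
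$$\sigma(E,v)\ge0\qquad\text{for all }v\in T(D;\bar x).\tag{9}$$

*Step 4: separation.* Write $N:=N(D;\bar x)$. If $0\notin\operatorname{cl}(E+N)$, separation in the weak\* topology gives $v\in X$ with $\sigma(E,v)+\sigma(N,v)<0$. As $N$ is a cone, this forces $\sigma(N,v)=0$. Hence $\sigma(E,v)<0$, while $v\in T(D;\bar x)$ by the bipolar theorem. This contradicts (9), so $0\in\operatorname{cl}(E+N)$.

Finally, let $\mu_0:=\lambda_1+\dots+\lambda_p$, let $\mu_j:=\lambda_{p+j}$ for $1\le j\le q$, and let $\mu_j:=0$ for $j>q$. For $i\le p$, put $\theta_i:=\lambda_i/\mu_0$ if $\mu_0>0$, and $\theta_i:=1/p$ otherwise. Then $\theta\ne0$ and $\mu_0\theta_i=\lambda_i$, so (5) and (6) hold. □

**Remark 3.2.** By (7), the point $(x,s,b)=(\bar x,0,0)$ locally minimizes $s+c|b|$ subject to $u_i(x)\le s$, $\ell(x)=b$ and $x\in D$. One could therefore also finish the proof, again without Clarke regularity, by applying Clarke's multiplier rule ([4], Theorem 6.1.1) to this problem. Steps 2–4 replace that rule, together with the variational principle and subdifferential calculus on which it depends.

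## 4. Kuhn-Tucker necessary efficiency conditions

To exclude $\mu_0=0$ we use the constraint qualification of [10].

**(CQ)** There are $v_0\in T(D;\bar x)$ and $a_j>0$ $(j\in I(\bar x))$ such that

(i) $\langle\xi,v_0\rangle\le-a_j$ for all $\xi\in\operatorname{conv}\partial^*h_j(\bar x)$ and $j\in I(\bar x)$;

(ii) $\langle\eta,v_0\rangle=0$ for all $\eta\in\operatorname{conv}\partial^*\ell_k(\bar x)$ and $k=1,\dots,r$.

We obtain Theorem 4.1 of [10], also without Clarke regularity.

**Theorem 4.1.** *Under the hypotheses of Theorem* 3.1 *and* (CQ), *there are $\tau\in\mathbb R^p_+\setminus\{0\}$, $\mu\in\mathbb R^m_+$ and $\nu\in\mathbb R^r$ such that $\mu_jh_j(\bar x)=0$ for all $j$ and*
$$0\in\operatorname{cl}\Big(\sum_{i=1}^p\tau_iA_i+\sum_{j=1}^m\mu_j\operatorname{conv}\partial^*h_j(\bar x)+\sum_{k=1}^r\nu_k\operatorname{conv}\partial^*\ell_k(\bar x)+N(D;\bar x)\Big).$$

*Proof.* Take the multipliers of Theorem 3.1 and suppose that $\mu_0=0$. By (6) and (CQ), every element $\xi$ of the sum in (5) satisfies
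$$\langle\xi,v_0\rangle\le-\sum_{j\in I(\bar x)}\mu_ja_j<0.$$
The same bound holds on the weak\* closure, which contradicts (5). Hence $\mu_0>0$, and we take $\tau:=\mu_0\theta$. □

The next example satisfies our hypotheses but not those of [10].

**Example 4.2.** Let $X=D=\mathbb R^2$ with the Euclidean norm, $p=m=r=1$, $\bar x=0$, $\alpha=1/\sqrt2$, and
$$f_1(x)=-x_2,\qquad g_1(x)=1,\qquad h_1(x)=-1,\qquad\ell(x)=x_2-|x_1|.$$
On $M=Q=\{x:x_2=|x_1|\}$ we have $\phi_1(x)+\alpha\|x\|=0$, so $\bar x$ is weak quasi-efficient with respect to $\alpha$. Moving vertically to $Q$ shows that (1) holds with $K=1$.

Assumption (H) holds with the gradients of $f_1,g_1,h_1$ and the constant convexificator $\partial^*\ell(x)=\{(-1,1),(1,1)\}$. Condition (CQ) holds with $v_0=0$. Conditions (5) and (6) are satisfied by $\mu_0=\theta_1=\nu_1=1$ and $\mu_1=0$.

The function $|\ell|$ equals its own directional derivative at $0$. It vanishes at $(\pm1,1)$ and equals $1$ at $(0,1)$, so it is not convex. Hence $|\ell|$ is not Clarke regular at $0$.

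## 5. Conclusions

For continuous data whose convexificators are bounded and upper semicontinuous at an Ioffe regular solution, the Fritz John conditions of [10] follow from an exact penalty, one lower limit and one separation. The Kuhn-Tucker conditions follow under (CQ). All multipliers come from a single limit of gradients of the function $\Phi$, and neither result requires Clarke regularity of the functions $|\ell_k|$.

## References

[1] D. P. Bertsekas: *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York (1982).

[2] J. Brinkhuis, V. Protasov: *A new proof of the Lagrange multiplier rule*, Oper. Res. Lett. 44 (2016) 400–402.

[3] F. H. Clarke: *A new approach to Lagrange multipliers*, Math. Oper. Res. 1 (1976) 165–174.

[4] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley Interscience, New York (1983).

[5] W. Dinkelbach: *On nonlinear fractional programming*, Management Sci. 13 (1967) 492–498.

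[6] X. H. Gong: *Scalarization and optimality conditions for vector equilibrium problems*, Nonlinear Analysis 73 (2010) 3598–3612.

[7] A. D. Ioffe: *Necessary and sufficient conditions for a local minimum. I: A reduction theorem and first order conditions*, SIAM J. Control Optim. 17 (1979) 245–250.

[8] V. Jeyakumar, D. T. Luc: *Nonsmooth calculus, minimality, and monotonicity of convexificators*, J. Optim. Theory Appl. 101 (1999) 599–621.

[9] D. V. Luu: *Optimality condition for local efficient solutions of vector equilibrium problems via convexificators and applications*, J. Optim. Theory Appl. 171 (2016) 643–665.

[10] D. V. Luu, P. T. Linh: *Optimality and duality for weak quasi efficiency of multiobjective fractional problems via convexificators*, Minimax Theory Appl. 7 (2022) 57–78.

[11] E. J. McShane: *The Lagrange multiplier rule*, Amer. Math. Monthly 80 (1973) 922–925.

[12] A. Mohammadi, B. S. Mordukhovich: *Variational analysis in normed spaces with applications to constrained optimization*, arXiv:2006.00462 (2020).
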